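# Credit Decay and the Approximability of Data-Based Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The credit distribution model of Goyal, Bonchi and Lakshmanan estimates social influence directly from a log of past actions. They proved that influence maximization in this model is **NP**-hard and that the greedy algorithm is a $(1-1/e)$-approximation. Neither result uses the fact that credit decays as it travels. We sharpen both in terms of a bound $\rho<1$ on the total direct credit that a user gives out for one action. The graph, the number of actions and the depth of the propagations are unrestricted.

For every $\rho<1$ we give a randomized polynomial-time algorithm with an explicit ratio above $1-1/e$. For fixed $\rho$ close to 1, a semidefinite algorithm achieves
$$1-1/e+(c^*-o(1))\sqrt{1-\rho},$$
where $o(1)\to0$ as $\rho\to1$, and $c^*\in(0.29,0.34)$ is the value of an explicit variational problem. Assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, both the square root and the constant $c^*$ are optimal, even for the original time-aware credit rule.

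## 1. INTRODUCTION

Influence maximization asks for $k$ users of a social network whose joint influence is largest [12]. Goyal, Bonchi and Lakshmanan [10] measure influence by *credit distribution* (CD). A user who performs an action credits the neighbors who performed it earlier, and they pass that credit further back. The resulting objective is monotone and submodular, and maximizing it is **NP**-hard.

That analysis allows a user to pass on all of its credit. The rule actually proposed in [10] passes on less, since it discounts credit by elapsed time and by the user's influenceability. *Does this decay allow a better ratio than $1-1/e$, and if so, how much better?*

Call an instance *$\rho$-bounded* if every user gives out total direct credit at most $\rho$ for each action. Throughout,
$$\alpha=1-1/e,\qquad \zeta=\sqrt{1-\rho},\qquad g(s)=1-e^{-s}-\alpha s .$$
For positive step functions $\varphi$ on $[0,1]$, define
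$$\mathcal J(\varphi)=\int_0^1\frac{g}{\varphi^2}+\frac1{2e}\int_0^1\varphi^2+\frac1e\Big(\int_0^1\varphi\Big)^2,\qquad c^*=\inf_\varphi\mathcal J(\varphi).\tag{1}$$

Our contributions for $\rho$-bounded instances are the following.

- Decay need not help the greedy algorithm. Its worst-case ratio remains $\alpha$ for every $\rho>\alpha$ (Section 3).
- Assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, no polynomial-time algorithm beats $\alpha+(c^*+o(1))\zeta$ as $\rho\to1$ (Section 5).
- For every $\rho<1$, linear programming comes arbitrarily close to the ratio $\max\{1-\rho/(1+\sqrt\rho),\ \alpha+\zeta/29\}$. This exceeds $0.70$ at $\rho=1/2$ and $0.77$ at $\rho=1/e$ (Section 6).
- Semidefinite programming achieves $\alpha+(c^*-o(1))\zeta$ as $\rho\to1$, in polynomial time for each fixed $\rho$. This matches the hardness result (Section 6).

The algorithms are randomized, and their ratios hold in expectation without any complexity assumption.

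## 2. BACKGROUND

We are given a directed social graph on a set $V$ of $n$ users, and a log of the times $t(u,a)$ at which users performed actions. User $u$ performs $\mathcal A_u\ge1$ actions. Let $N_{\rm in}(u,a)$ be the set of in-neighbors of $u$ that performed $a$ before $u$. Each $v\in N_{\rm in}(u,a)$ receives a direct credit $\gamma_{v,u}(a)\ge0$.

For a user $u$ that performed $a$, put $\Gamma_{S,u}(a)=1$ if $u\in S$, and $\Gamma_{S,u}(a)=\sum_v\Gamma_{S,v}(a)\gamma_{v,u}(a)$ otherwise. The spread of $S$ is
$$\sigma_{cd}(S)=\sum_{u\in V}\frac1{\mathcal A_u}\sum_{a\text{ performed by }u}\Gamma_{S,u}(a).$$

**Problem 1.** *Given an instance with $\sum_v\gamma_{v,u}(a)\le\rho$ for all $u,a$, and an integer $1\le k\le n$, find $k$ users maximizing $\sigma_{cd}$.*

Our algorithms accept arbitrary credits. Our hardness result holds for the *uniform rule* $\gamma_{v,u}(a)=\rho/|N_{\rm in}(u,a)|$, and for the *time-aware rule* of [10],
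$$\gamma_{v,u}(a)=\frac{\mathit{infl}(u)}{|N_{\rm in}(u,a)|}\exp\Big(-\frac{t(u,a)-t(v,a)}{\tau_{v,u}}\Big).$$
Here $\tau_{v,u}$ is the mean delay of the actions propagating from $v$ to $u$. The influenceability $\mathit{infl}(u)$ is the fraction of $u$'s actions in which it follows some in-neighbor $v$ within time $\tau_{v,u}$.

**Unique games.** A unique game is a bipartite graph with a permutation of $[R]$ on each edge. A labeling of the vertices satisfies an edge if the permutation matches the two labels. The Unique Games Conjecture (UGC) [14] says that for each $\varepsilon>0$ there is an $R$ for which it is **NP**-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$. A proof was announced in [19]. We keep it as an explicit hypothesis.

**Two Gaussian tools.** Let $G_1,\dots,G_L\in\mathbb R^R$ be jointly Gaussian and centered, with fixed marginals and $\operatorname{Cov}(G_i,G_j)=\theta r_{ij}I$ for $i\ne j$. For smooth $\Pi$ with bounded derivatives, the classical interpolation formula behind the Slepian and Kahane inequalities is
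$$\frac{d}{d\theta}\,\mathbb E\,\Pi(G)=\sum_{i<j}r_{ij}\,\mathbb E\,\langle\nabla_i,\nabla_j\rangle\Pi(G).\tag{2}$$

The second tool is Mossel's invariance principle. Consider $f:\{0,1\}^R\to[0,1]$ on a biased cube. Apply the noise operator, write the result as a multilinear polynomial in the standardized bits, and clip its values to $[0,1]$. This defines $\tilde f:\mathbb R^R\to[0,1]$.

**Fact 1** ([18, Sections 4 and 6]). *Let $\nu$ be a distribution of full support on $\{0,1\}^L$, with correlation matrix $r$. Form $X_1,\dots,X_L\in\{0,1\}^R$ from $R$ independent samples of $\nu$. Let $G_i$ be standard Gaussian vectors with $\operatorname{Cov}(G_i,G_j)=r_{ij}I$. For every $\xi>0$ and every sufficiently small noise rate there are $\tau>0$ and $D$, independent of $R$, with the following property. If all degree-$D$ influences of $f_1,\dots,f_L$ are at most $\tau$, then for all $I\subseteq[L]$,*
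$$\Big|\mathbb E\prod_{i\in I}(1-f_i(X_i))-\mathbb E\prod_{i\in I}(1-\tilde f_i(G_i))\Big|\le\xi .$$

### 2.1 Other Related Work

The ratio $1-1/e$ is optimal for maximum coverage unless $\mathbf P=\mathbf{NP}$ [9], and hence for the independent cascade model [12]. Recent algorithms approach it in nearly linear time [22, 25]. On undirected graphs, greedy gains a constant under independent cascade [13], but only a term vanishing with $k$ under linear thresholds [21]. Yu et al. [24] extend the CD model to budgets and repeated actions.

We know of no earlier guarantee above $1-1/e$ based on credit decay. Bounds in terms of total curvature [23] do not give one. A user's last marginal gain is at most 1 while its own spread is unbounded, so the curvature can approach 1 for every $\rho>0$.

The closest techniques come from coverage problems. We use pipage rounding [1], and the conditioning method of [4, 20], which Manurangsi [17] applied to Max $k$-Vertex Cover. Our reduction follows the long-code framework of [15]. It draws on Austrin and Mossel's use of pairwise independence [2], and on the hardness results for vertex coverage in graphs [3] and hypergraphs [7]. The main new ingredients are a rounding inequality with no dependence on the length of a propagation (Lemma 4) and a mixture of tests that matches it (Lemma 3).

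## 3. WHY DECAY MATTERS

**Greedy does not exploit it.** We adapt the standard tight example for coverage [11]. Fix $\rho>\alpha$, a small $\xi>0$ and a large $k$. Put $\theta=(1+\xi)/k$ and $p_j=\theta(1-\theta)^{j-1}/\rho$, so that $\sum_{j\le k}p_j\le1$.

For $i,j\le k$, create an action that passes from a user $d_j$ to a user $o_i$ and then to $\lfloor Mp_j\rfloor$ private followers. Each $o_i$ also initiates an action with $\lfloor M(1-\sum_jp_j)\rfloor$ private followers. Use the uniform rule and let $M\to\infty$.

After $d_1,\dots,d_{j-1}$ are chosen, the marginal gain of each $o_i$ is asymptotic to $\rho M(1-\theta)^{j-1}$. That of $d_j$ is larger by a factor $1+\xi$. So greedy chooses all the $d_j$, and its ratio is at most $1-(1-\theta)^k+o(1)$. This is arbitrarily close to $\alpha$.

**Where the square root comes from.** The following is only intuition. Suppose a fractional solution spreads one seed over $L$ consecutive users of a propagation. Rounding gains about $1/L$ over the ratio $\alpha$, because it makes only $L$ trials. It also gains about $(1-\rho)L$, because the nearest of several seeds collects the credit. The sum is smallest when $L$ is of order $1/\zeta$.

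In (1), the fractional value of a user is $\zeta\varphi^2$. The three terms are the gains from decay, from discreteness, and from negative correlation between seeds.

**Lemma 1.** *On $[0,1]$ we have $g(s)\ge(1-2/e)s(1-s)\ge s(1-s)/4$. Moreover, $0.29<c^*<0.34$.*

*Proof.* The quotient $g(s)/(s(1-s))$ is the second divided difference of $e^{-y}$ at $0,s,1$. It decreases in $s$ to $1-2/e$.

The best constant $\varphi$ gives $c^*\le2\big(\frac3{2e}\int g\big)^{1/2}<0.34$, since $\int g=\frac3{2e}-\frac12$. For the lower bound, put $X=\int g/\varphi^2$. Hölder's inequality gives $X\int\varphi^2\ge(\int g^{1/2})^2$ and $X(\int\varphi)^2\ge(\int g^{1/3})^3$. Minimizing over $X$, with $\mathrm B$ the beta function,
$$c^*\ge2\Big(\frac{1-2/e}{e}\Big(\frac{\pi^2}{128}+\mathrm B(\tfrac43,\tfrac43)^3\Big)\Big)^{1/2}>0.29.\qquad\square$$

## 4. CREDIT DISTRIBUTION ALONG CHAINS

A *chain* is a sequence of users $P=(v_1,\dots,v_L)$. Put $\operatorname{val}_P(S)=\rho^{i-1}$ if $v_i$ is the first user of $P$ in $S$, and $\operatorname{val}_P(S)=0$ if there is none. The *$j$-th prefix* consists of the first $\min(j,L)$ users. With $w_j=(1-\rho)\rho^{j-1}$,
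$$\operatorname{val}_P(S)=\sum_{j\ge1}w_j\,\mathbf 1[S\text{ meets the $j$-th prefix}].\tag{3}$$

The next lemma is the CD analogue of the live-edge and reverse-sampling views of influence [12, 5].

**Lemma 2.** *For a $\rho$-bounded instance, one can efficiently sample a chain $P$ of distinct users such that $\sigma_{cd}(S)=n\,\mathbb E\operatorname{val}_P(S)$ for all $S$.*

*Proof.* Choose $v_1$ uniformly, and then choose one of its actions $a$ uniformly. From $v_i$, move to $v$ with probability $\gamma_{v,v_i}(a)/\rho$, and stop with the remaining probability. Times decrease along the chain, so no user repeats. The quantity $\mathbb E[\operatorname{val}_P(S)\mid v_1=u,a]$ satisfies the recursion defining $\Gamma_{S,u}(a)$. $\square$

By Hoeffding's inequality and a union bound, $\operatorname{poly}(n,1/\xi)$ samples estimate all $2^n$ spreads to within $\xi$, with probability $1-\xi$. The optimum is at least 1. So, at an arbitrarily small loss, an algorithm may maximize
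$$F(S)=\sum_P\operatorname{val}_P(S)$$
over an explicit list of chains. By (3), $F$ is a weighted coverage function.

## 5. HARDNESS OF APPROXIMATION

**Theorem 1.** *Assume the UGC and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For every $c>c^*$ there is $\rho_0<1$ such that, for every rational $\rho\in(\rho_0,1)$, Problem 1 has no randomized polynomial-time approximation with ratio $\alpha+c\sqrt{1-\rho}$. This holds under the uniform rule and under the time-aware rule.*

Choose $\varphi$ with $\mathcal J(\varphi)<c$. By approximation, we may assume that it takes values $\varphi_1,\dots,\varphi_t$ on $t$ intervals of equal length. We call $\ell\in[t]$ a *type*, write $\operatorname{avg}$ for the average over types, and put $\bar\varphi=\int\varphi$.

Next fix a small $\eta>0$. In this section, asymptotic notation refers to $\zeta\to0$ with $\varphi$ and $\eta$ fixed. The constants in $O(\eta)$ depend only on $\varphi$.

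### 5.1 The tests

Put
$$n_\ell=\lceil1/(t\zeta\varphi_\ell^2)\rceil,\qquad x_\ell=1/(tn_\ell)=(1+o(1))\zeta\varphi_\ell^2,\qquad \hat x=\max_\ell x_\ell .$$
A *test* is a sequence of typed positions together with a random set of marked positions. A position of type $\ell$ will be marked with probability $x_\ell$. Quantities indexed by a position are those of its type.

- The **main test** has weight $1-\eta$. It has $n_1$ positions of type 1, then $n_2$ of type 2, and so on, so that $\sum_ix_i=1$. With probability $(1-\eta\hat x)x_i$, only position $i$ is marked. With probability $\eta\hat x^2$, each position $i$ is marked independently with probability $x_i/\hat x$. Otherwise nothing is marked.
- The **penalty test of type $\ell$** has weight $\eta/t$. Put $K_\ell=1+\bar\varphi/(\eta\varphi_\ell)$ and $p=K_\ell x_\ell^2$. There are $N_\ell=\lfloor(1-p)/(x_\ell-p)\rfloor$ positions, all of type $\ell$. Each is the only mark with probability $x_\ell-p$. All are marked with probability $p$. Otherwise, with probability less than $x_\ell$, nothing is marked.

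Let $\xi=\zeta^3$. To obtain full support, each test instead marks all positions independently, with the same marginals, with probability $\xi$.

Every test has $L=O(1/\zeta)$ positions. Its correlations are
$$r_{ij}=(1-\xi)(K-1)\sqrt{\frac{x_i}{1-x_i}}\sqrt{\frac{x_j}{1-x_j}}=O(\zeta)\qquad(i\ne j),\tag{4}$$
where $K=\eta$ in the main test and $K=K_\ell$ in a penalty test. Since $\sum_ix_i=1+o(1)$, all eigenvalues of each correlation matrix are at least $\eta/2$ for small $\zeta$.

Regard a test as a chain whose marked positions are the seeds. Let $s_j=x_1+\dots+x_j$. In the main test, for every continuous $\psi$,
$$\zeta\sum_{j<L}\psi(s_j)\to\int\psi/\varphi^2 .\tag{5}$$
The expected value of the main test is at least $1-\xi-\eta\hat x-\zeta^2\sum_{j<L}(1-s_j)$. That of a penalty test is at least $1-\xi-x_\ell-\zeta^2N_\ell$. So the weighted value is at least
$$\mathsf{yes}=1-\zeta\Big(\int\frac{1-s}{\varphi^2}+O(\eta)+o(1)\Big).\tag{6}$$

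Now take functions $f_\ell:\mathbb R^R\to[0,1]$. In each test, let $G_i$ be standard Gaussian vectors with correlations (4). Given these vectors, make each position $i$ a seed independently with probability $f_i(G_i)$. Let $\operatorname{val}(f)$ be the weighted expected value. Put
$$y_\ell=\mathbb Ef_\ell,\qquad z_\ell=y_\ell/x_\ell,\qquad \bar z=\operatorname{avg}z_\ell .$$

**Lemma 3.** *Uniformly in $R$ and $f$,*
$$\operatorname{val}(f)-\frac{\bar z-1}e\le\mathsf{no}:=\alpha+\zeta\Big(\frac1{2e}\int\varphi^2+\frac{\bar\varphi^2}e-\int\frac{e^{-s}-e^{-1}}{\varphi^2}+O(\eta)+o(1)\Big).$$

*Proof.* **Expansion.** Fix a prefix of a test. Let $\Phi(\theta)$ be the probability that it has no seed when the correlations (4) are multiplied by $\theta\in[0,1]$.

By the eigenvalue bound, we can split off independent Gaussian noise of variance $\eta/2$ from every $G_i$. Averaging over this noise replaces $f_i$ by a smooth function $F_i$ with values in $[0,1]$. Pointwise, and independently of $R$,
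$$\|\nabla F_i\|+\|\nabla^2F_i\|_{\rm F}=O(F_i^{0.9}).$$
Indeed, pair either derivative with a tensor of norm 1. The result is the expectation of $f_i$ times a polynomial in the noise of degree at most 2 and bounded $L^2$ norm. That polynomial has bounded $L^{10}$ norm by hypercontractivity, and Hölder's inequality applies.

Apply (2) twice to $\Pi=\prod_i(1-F_i)$, and put $\Lambda=\sum_iF_i$. In each term, the undifferentiated factors have product at most $e^{4-\Lambda}$. Also $\sum_iF_i^{0.9}\le L^{0.1}\Lambda^{0.9}$. Hence
$$|\Phi''(\theta)|\le O(\zeta^2)\sup_{\Lambda\ge0}(1+L^{0.1}\Lambda^{0.9})^4e^{-\Lambda}=O(\zeta^{1.6}).$$
In the same way, $\Phi'(0)=O(\zeta^{0.8})$. With $a_i=\mathbb E\nabla F_i$, we obtain
$$\Phi(1)=\prod_i(1-y_i)+\Phi'(0)+o(\zeta),\qquad \Phi'(0)=\sum_{i<j}r_{ij}\langle a_i,a_j\rangle\prod_{l\ne i,j}(1-y_l).\tag{7}$$

**Densities.** It suffices to consider sequences with $\zeta\to0$ along which every $z_\ell$ converges in $[0,\infty]$. If some limit is infinite, the left side of the lemma tends to $-\infty$. Otherwise, since proper prefixes have total weight $O(\zeta)$, (7) gives $\operatorname{val}(f)=W+o(1)$, where
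$$W=(1-\eta)(1-e^{-\bar z})+\eta\operatorname{avg}(1-e^{-z_\ell})\le\alpha+(\bar z-1)/e .$$
By strict concavity, this inequality has constant slack unless every $z_\ell\to1$. So assume that every $z_\ell\to1$.

**Correlations.** Put $A_\ell=a_\ell/\big((1-y_\ell)\sqrt{x_\ell(1-x_\ell)}\big)$. For the full main test, (4) and (7) give
$$\Phi'(0)\ge-\frac{1+o(1)}{2e}\,\|\operatorname{avg}A_\ell\|^2 .$$
For the full penalty test of type $\ell$, they give
$$\Phi'(0)=\frac{1+o(1)}{2e}\cdot\frac{\bar\varphi}{\eta\varphi_\ell}\,\|A_\ell\|^2 .$$
By Cauchy–Schwarz, $\|\operatorname{avg}A_\ell\|^2\le\bar\varphi\operatorname{avg}(\|A_\ell\|^2/\varphi_\ell)$. The main test has weight $1-\eta<1$, so the weighted sum of these terms is eventually nonnegative. We may therefore drop them in an upper bound on $\operatorname{val}(f)$.

**The remaining terms.** In the main test,
$$1-\prod_i(1-y_i)=1-e^{-\bar z}+\frac\zeta{2e}\int\varphi^2+o(\zeta).$$
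Its $j$-th prefix contains a seed with probability $1-e^{-s_j}+o(1)$. By (3) and (5), its value is therefore less than the probability of containing a seed by $\zeta\int(e^{-s}-e^{-1})/\varphi^2+o(\zeta)$.

The value of a penalty test is at most its probability of containing a seed. Since $N_\ell x_\ell\le1+K_\ell x_\ell+o(\zeta)$,
$$1-(1-y_\ell)^{N_\ell}\le1-e^{-z_\ell}+(K_\ell+\tfrac12)x_\ell/e+o(\zeta).$$
Finally, $\eta\operatorname{avg}\big((K_\ell+\frac12)x_\ell\big)=\zeta(\bar\varphi^2+O(\eta)+o(1))$. Adding these estimates with their weights, and using the bound on $W$, proves the lemma. $\square$

Since $\alpha(1-s)-(e^{-s}-e^{-1})=g(s)$, we have
$$\mathsf{no}/\mathsf{yes}=\alpha+\zeta\big(\mathcal J(\varphi)+O(\eta)+o(1)\big).\tag{8}$$

### 5.2 Proof of Theorem 1

**From games to chains.** Take a unique game with edge set $E$. A *candidate* is a triple $(\ell,v,X)$, where $\ell$ is a type, $v$ is a non-isolated right vertex, and $X\in\{0,1\}^R$. Its cost is
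$$\frac1t\cdot\frac{\deg v}{|E|}\cdot\frac{\mu_\ell(X)}{x_\ell},$$
where $\mu_\ell$ is the $x_\ell$-biased product measure.

To sample a chain, choose a test by weight and a left vertex $u$ by degree. Draw $R$ independent markings, which give a string $X_i$ for each position. For each $i$, independently choose an edge $(u,v_i)$. Position $i$ holds the candidate given by its type, $v_i$, and $X_i$ permuted along that edge.

A *selection* assigns a number $f\in[0,1]$ to each candidate, and its cost is the $f$-weighted sum of costs. Its value is the expected chain value when each position is independently a seed with the assigned probability.

If a labeling satisfies a fraction $1-\varepsilon$ of the edges, select $(\ell,v,X)$ exactly when $X$ is 1 at the label of $v$. This has cost 1 and value at least $\mathsf{yes}-O(\varepsilon/\zeta)$.

Suppose instead that the game has value at most $\varepsilon$, and let $f$ have cost at most 1. Let $f_{\ell,u}$ be the average, over the edges at $u$, of the permuted functions $f(\ell,v,\cdot)$. Conditioned on $u$, the value is that of the tests applied to the functions $f_{\ell,u}$. The cost is $\mathbb E_u\operatorname{avg}(\mathbb Ef_{\ell,u}/x_\ell)$.

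Take $\tau$ and $D$ from Fact 1, with one noise rate for all tests. Call $u$ *bad* if some $f_{\ell,u}$ has a coordinate of degree-$D$ influence above $\tau$. We decode as in [15]. Label each bad $u$ by such a coordinate. Label each $v$ by a random coordinate having degree-$D$ influence at least $\tau/2$ in some $f(\ell,v,\cdot)$. There are at most $2tD/\tau$ of these. By convexity of influences, a random edge at a bad vertex is satisfied with probability at least $\tau^2/(4tD)$.

So for small enough $\varepsilon$, bad vertices have probability at most $\xi$. Apply Fact 1 and Lemma 3 at every other $u$, and average. The term $(\bar z-1)/e$ is linear in the cost, so $f$ has value at most $\mathsf{no}+o(\zeta)$.

**From chains to a log.** From now on $\rho$ is a fixed constant, and $L$ is the largest length of a test. The costs have a common denominator $\Delta=O(|E|)$. Put $k=M\Delta$, and replace each candidate by $k$ times its cost many users. Each candidate has at least $M$ copies, and the set $U$ of copies has size $O(k)$.

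A set $S\subseteq U$ defines a selection of cost $|S|/k$, by taking the fraction of copies chosen. Its value is $\mathbb E\operatorname{val}_P(S)$ when each position receives an independent random copy.

Sample $N=\lceil10|U|/\xi^2\rceil$ such chains. By Hoeffding's inequality, with probability at least $0.9$ the empirical value of every $S\subseteq U$ is within $\xi$ of its expectation. Discard a chain if it repeats a user, or if two of its users are consecutive in another sampled chain. A given chain is discarded with probability $O(L^2/M+L^3N/M^2)$. For polynomially large $M$, at most $\xi N$ chains are discarded with probability at least $0.9$.

For each remaining chain, create an action performed at unit time intervals by a private root, then $v_L,\dots,v_1$, and finally $B$ private followers at once. The social graph consists of the arcs used in these steps. No chain has a chord, so every performer other than the root has exactly one potential influencer. Give each unused user an action of its own.

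Under the uniform rule, each follower of $P$ gives credit $\rho\operatorname{val}_P(S)$ to $S\subseteq U$. Moving a seed from a root to its successor does not decrease the followers' credit. Seeded followers and non-followers contribute at most $k+|U|+N$ to the spread, which is at most $\xi NB$ for large $B$. Thus the optimum divided by $\rho NB$ is at least $\mathsf{yes}-o(\zeta)$ in the first case, and at most $\mathsf{no}+o(\zeta)$ in the second.

For the time-aware rule, repeat each chain's action $T$ times. Choose a rational $\tau_0\ge1$ slightly below $1/\ln(1/\rho)$. For each arc, add one two-user action with delay $(T+1)\tau_0-T$. Every mean delay is now $\tau_0$, so all credits are at most $e^{-1/\tau_0}\le\rho$. Every performer of a chain's action, other than the root, has influenceability at least $T/(T+B+1)$. For large $T$ and $\tau_0$ close enough to $1/\ln(1/\rho)$, the followers' contributions change by at most $\xi NB$. The same two bounds follow.

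Spreads can be evaluated to any required accuracy in polynomial time. By (8), with $\eta$ and then $\zeta$ small, an algorithm with ratio $\alpha+c\zeta$ would distinguish the two cases with bounded error. $\square$

## 6. INFLUENCE MAXIMIZATION

We begin with a guarantee that holds for every $\rho$.

**Theorem 2.** *For all $\rho\in(0,1)$ and $\xi>0$, Problem 1 has a randomized algorithm, polynomial in the input size and $1/\xi$, with ratio*
$$\max\Big\{1-\frac{\rho}{1+\sqrt\rho},\ \ \alpha+\frac{\sqrt{1-\rho}}{29}\Big\}-\xi .$$

*Proof.* Maximize $\sum_P\sum_jw_j\min(1,s_j)$ over $x\in[0,1]^V$ with $\sum_vx_v=k$, where $s_j$ is the sum of $x$ over the $j$-th prefix of $P$. This is a linear relaxation of $F$. Pipage rounding [1] finds $k$ users whose value is at least that of independent rounding of $x$.

It remains to analyze independent rounding on one chain. Lower the last coordinates until $\sum_ix_i\le1$. This preserves the relaxed value and does not increase the rounded value. The relaxed value is then $T=\sum_i\rho^{i-1}x_i$. Put $B=\sum_i\rho^{i-1}x_i^2$.

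**First bound.** The rounded value is at least $\sum_i\rho^{i-1}x_i(1-s_{i-1})=T-N$, where $N=\sum_{i<j}\rho^{j-1}x_ix_j$. Since $1-s_{i-1}\ge\sum_{j\ge i}x_j$, we have $T-N\ge B+N/\rho$. Cauchy–Schwarz, applied for each value of $j-i$, gives $N\le B\sqrt\rho/(1-\sqrt\rho)$. Together these yield $N\le T\rho/(1+\sqrt\rho)$.

**Second bound.** Let $V_j=\sum_{i\le j}x_i^2\le1$. The $j$-th prefix is missed with probability at most $e^{-s_j-V_j/2}\le e^{-s_j}-V_j/7$. By Lemma 1, the rounded value is at least $\alpha T+H$, where
$$H=A/4+B/7,\qquad A=\sum_jw_js_j(1-s_j).$$
Let $\psi(s)=s(1-s)(1-2s)$, so that $\psi'=1-6s(1-s)$. Integration gives
$$x_j\le\psi(s_j)-\psi(s_{j-1})+6x_js_j(1-s_j)+3x_j^2 .$$
Multiply by $\rho^{j-1}$, sum by parts, and apply Cauchy–Schwarz. This gives
$$T\le A+3\sqrt{AB}/\zeta+3B\le(21+8/\zeta)H\le29H/\zeta.\qquad\square$$

To reach $c^*$, we also need the last term of (1).

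**Theorem 3.** *For every $c<c^*$ there is $\rho_0<1$ such that, for every fixed $\rho\in(\rho_0,1)$, Problem 1 has a randomized polynomial-time algorithm with ratio $\alpha+c\sqrt{1-\rho}$.*

### 6.1 Overview of the method

Fix $\eta\in(0,1/10)$ and put $b=\sqrt{20(1-2\eta)/\eta}$. Let $\lambda>0$ be sufficiently small in terms of $\eta$, and put $m=\lceil\lambda^{-1/2}\rceil$.

**The relaxation.** A *moment pair* consists of $x\in[0,1]^V$ with $\sum_vx_v=k$, and a symmetric nonnegative matrix $p$ with $p_{vv}=x_v$ and $C:=p-xx^{\mathsf T}\succeq0$.

For a prefix $I$ and $i\in I$, let $mq_i$ be the sum of the $m$ largest entries $p_{ij}$ with $j\in I\setminus\{i\}$. If there are fewer than $m$, sum them all. Define
$$s=\sum_{i\in I}x_i,\qquad\delta=\frac m{m+1}\sum_{i\in I}q_i,\qquad\chi=\min(1,s-\delta).$$
This is a second-order Bonferroni-type bound, in which $\delta$ charges for redundant seeds. Let $\operatorname{Val}(x,p)=\sum_P\sum_jw_j\chi_{P,j}$. It is concave and has a linear description of polynomial size.

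Suppose $(x,p)$ comes from a seed set with $s\ge1$ seeds in $I$. Then $\delta=s\min(m,s-1)/(m+1)\le s-1$, so $\chi=1$. If $I$ has no seed, then $\chi=0$. Thus $\operatorname{Val}$ agrees with $F$ on seed sets.

**The rounding.** Call $v$ *light* if $0<x_v\le\lambda$. Put
$$h(y)=\frac{\kappa e^{by}}{1+\sqrt\lambda\,e^{by}},$$
where $\kappa$ makes the standard Gaussian mean of $h$ equal to 1. For small $\lambda$ we have $\kappa\le1$, and so $h\le\lambda^{-1/2}$.

1. For the light users, draw standard Gaussians $G_v$ with correlations $r_{uv}=C_{uv}/\sqrt{x_ux_v}$ for $u\ne v$. These exist because $C\succeq0$ and $C_{vv}\le x_v$.
2. With probability $\eta/10$, put $Y_v=x_vh(G_v)\le\sqrt\lambda$ for all light users and $Y_v=x_v$ for the others. Otherwise put $Y=x$.
3. Select each $v$ independently with probability $Y_v$.

Every user $v$ is selected with probability $x_v$. We first compare this rounding with $\operatorname{Val}$, and then enforce the budget.

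### 6.2 Analysis of the rounding

For a prefix, put $\Pi_0=\prod_i(1-x_i)$ and $Q=\sum_{i\ne j\text{ light}}(x_ix_j)^{3/2}$, a sum over ordered pairs.

**Lemma 4.** *A prefix of any length with $s\le2$ is missed with probability at most*
$$\Pi_0\big(1-(1-3\eta)Q\big)+(1-\eta)\delta/e .$$

*Proof.* In this proof, asymptotic notation refers to $\lambda\to0$ with $b$ fixed, and all indices are light.

Put $Y_i=x_ih(G_i)$, $\Pi=\prod_i(1-Y_i)$ and $\Lambda=\sum_iY_i$. Multiply the correlations by $\theta\in[0,1]$. Let $\Phi(\theta)=\mathbb E\Pi$ and $D_{ij}(\theta)=\mathbb E\,\partial_i\partial_j\Pi\ge0$. By (2),
$$2\Phi'(\theta)=\sum_{i\ne j}\frac{p_{ij}}{\sqrt{x_ix_j}}D_{ij}(\theta)-\sum_{i\ne j}\sqrt{x_ix_j}\,D_{ij}(\theta).\tag{9}$$

We have $0\le h'\le bh$, $|h''|\le b^2h$ and $\mathbb Eh'=b+o(1)$. Consider a derivative of $\Pi$ of total order at most 4 and of order at most 2 in each variable. By Hölder's inequality, its expectation is
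$$O\Big(\prod x_i\Big),\quad\text{the product being over the distinct differentiated indices.}\tag{10}$$

**The first sum.** Call a pair *exceptional* if $p_{ij}>\min(q_i,q_j)$. An entry above $q_i$ is among the $m$ largest of row $i$. Hence
$$\sum_{\rm exceptional}p_{ij}\sqrt{x_ix_j}\le2m\lambda\sum_iq_i=o(\delta).$$
By (10), these pairs contribute $o(\delta)$ to (9).

All other pairs have $p_{ij}\le\sqrt{q_iq_j}$. Also $D_{ij}\le b^2e^{2\sqrt\lambda}\,\mathbb E[Y_iY_je^{-\Lambda}]$. By Cauchy–Schwarz, pointwise,
$$\Big(\sum_i\sqrt{q_i/x_i}\,Y_i\Big)^2e^{-\Lambda}\le\Big(\sum_iq_ih(G_i)\Big)\Lambda e^{-\Lambda}\le\frac1e\sum_iq_ih(G_i).$$
So the first sum in (9) is at most $(b^2/e+o(1))\delta$.

**The second sum.** The same division of pairs gives
$$\sum_{i\ne j}p_{ij}\sqrt{x_ix_j}\le\Big(\sum_i\sqrt{q_ix_i}\Big)^2+o(\delta)=O(\delta).$$
Therefore $\sum_{i\ne j}x_ix_j|r_{ij}|=O(\delta+Q)$. Now differentiate $D_{ij}$ by (2). Using (10), $s\le2$ and $\sqrt{x_ix_j}\le\lambda$, we get
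$$\sum_{i\ne j}\sqrt{x_ix_j}\,|D_{ij}(\theta)-D_{ij}(0)|=O\Big(\lambda\sum_{i\ne j}x_ix_j|r_{ij}|\Big)=o(\delta+Q).$$
Moreover, $D_{ij}(0)\ge(\mathbb Eh')^2x_ix_j\Phi(0)$, and $\Phi(0)\ge e^{-3}$. Integrating (9),
$$\Phi(1)-\Phi(0)\le\frac{b^2}2\Big((1+o(1))\frac\delta e-(1-o(1))\Phi(0)Q\Big).$$
Multiply by $\eta/10=2(1-2\eta)/b^2$ and by the probability that no non-light user of the prefix is selected. For small $\lambda$, the lemma follows. $\square$

**Lemma 5.** *There is an absolute constant $K$ such that, for each $\eta$ and all sufficiently small $\zeta$, the rounding of any moment pair with $\operatorname{Val}(x,p)\ge0$ has expected value at least $(\alpha+(c^*-K\eta)\zeta)\operatorname{Val}(x,p)$.*

*Proof.* Fix a chain. Let $\mu_j$ be the probability of meeting its $j$-th prefix, minus $\alpha\chi_j$. Put $\beta=\max(0,c^*-K\eta)\zeta$. Since $\chi_j\le\min(1,s_j)$, it suffices to show
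$$\sum_jw_j\big(\mu_j-\beta\min(1,s_j)\big)\ge0.\tag{11}$$

**Single prefixes.** We use three bounds.

(a) If $s\le1$, then $\chi=s-\delta$. Lemma 4 gives $\mu\ge g(s)$.

(b) If $s\ge1+\eta$, the prefix is missed with probability at most $e^{-1-\eta}+\eta/10$. So $\mu\ge\eta/10$.

(c) If $|s-1|\le\eta$, then
$$\mu\ge e^{-1-\eta}\big(1-e^{-(1-3\eta)H}\big),\qquad H=\tfrac12\sum_ix_i^2+Q .$$

To prove (c), note that $\delta\le s-\chi$. The expression $1-e^{-s}-(1-\eta)(s-\chi)/e-\alpha\chi$ decreases in $\chi$, and it is nonnegative at $\chi=\min(1,s)$. Lemma 4 therefore gives $\mu\ge e^{-s}-\Pi_0(1-(1-3\eta)Q)$. Now use $\Pi_0\le\exp(-s-\frac12\sum_ix_i^2)$.

**Summing over prefixes.** Let $J$ be the first index with $s_J\ge1-\eta$. For $j<J$, Lemma 1 gives $g(s_j)\ge\eta s_j/4$. So for small $\zeta$, (a) gives
$$\mu_j-\beta s_j\ge(1-\eta)g(s_j)\ge0.$$
If $J$ does not exist, we are done.

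Otherwise, let $H$ refer to the $J$-th prefix. This quantity only grows for later prefixes. If $H\ge3\zeta$, then (b), (c) and $c^*<0.34$ give $\mu_j\ge\beta$ for all $j\ge J$, and we are again done.

So assume $H<3\zeta$. Then $\mu_j\ge(1-O(\eta))H/e$ for all $j\ge J$. These prefixes have total weight $\rho^{J-1}$, and each earlier prefix has weight at least $\zeta^2\rho^{J-1}$. Thus (11) follows from
$$\zeta^2\sum_{j<J}g(s_j)+H/e\ge(c^*-O(\eta))\zeta,\tag{12}$$
where the constants in $O(\eta)$ are absolute.

**The variational bound.** All $x_i$ with $i\le J$ are at most $\sqrt{6\zeta}$. So for small $\zeta$ the nonzero ones are light, and
$$Q=\Big(\sum_{i\le J}x_i^{3/2}\Big)^2-O(\zeta^{3/2}).$$
Put $\varphi=\sqrt{x_i/\zeta}$ on $(s_{i-1},s_i]$ for $i<J$. With integrals over $[0,s_{J-1}]$,
$$\sum_{i<J}x_i^2=\zeta\int\varphi^2,\qquad\sum_{i<J}x_i^{3/2}=\sqrt\zeta\int\varphi,\qquad\int\frac g{\varphi^2}\le(1+o(1))\,\zeta\sum_{i<J}g(s_i).$$
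The last bound holds as $\zeta\to0$ because $g$ increases on $[0,0.4]$, is Lipschitz, and is bounded away from zero on $[0.4,1-\eta]$.

Extend $\varphi$ by the value 1 on the remaining interval, whose length is at most $2\eta$. Since $\int\varphi=O(1)$, this changes $\mathcal J$ by $O(\eta)$. Now $\mathcal J(\varphi)\ge c^*$ gives (12). $\square$

### 6.3 The algorithm and proof of Theorem 3

We make the number of selected users concentrate by conditioning, as in [4, 20]. Let $d$ be a large constant.

**The program.** For each assignment $a$ of zeros and ones to at most $d$ users, introduce:

- a weight $\omega^a\ge0$, with $\omega^\emptyset=1$;
- a moment pair $(x^a,p^a)$ such that $x^a$ agrees with $a$;
- a number $Z^a$ with $0\le Z^a\le\operatorname{Val}(x^a,p^a)$.

For $|a|<d$ and each unassigned user $u$, require that $\omega^a(1,x^a,p^a,Z^a)$ equal the sum of the corresponding vectors for the two extensions of $a$ to $u$. Maximize $Z^\emptyset$.

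In the scaled variables this is a semidefinite program of polynomial size. As usual, we suppress the arbitrarily small error in solving it. Every seed set gives a feasible solution, so $Z^\emptyset\ge\mathrm{OPT}:=\max_{|S|=k}F(S)$.

**Algorithm 1.**

1. If $k<d$, try all seed sets. Otherwise solve the program and put $a=\emptyset$.
2. Choose a number of steps uniformly from $\{0,\dots,d-1\}$. In each step, choose $u$ with probability $x^a_u/k$. If $u$ is unassigned, extend $a$ to $u$ with probabilities proportional to the two weights.
3. Round $(x^a,p^a)$ as in Section 6.1, obtaining a set $S$.
4. If $|S|>k$, return a uniformly random $k$-subset of $S$. Otherwise pad $S$ to size $k$.

*Proof of Theorem 3.* The value $Z^a$ is a martingale during Step 2. By Lemma 5,
$$\mathbb EF(S)\ge(\alpha+(c^*-K\eta)\zeta)\,\mathrm{OPT}.$$

Consider conditioning on a user $u$ with $0<x_u<1$. In both extensions $C_{uu}=0$, so row $u$ of $C$ vanishes there. It follows that $u$ receives the value 1 with probability $x_u$, and that $x_v$ then becomes $p_{uv}/x_u$. Hence $\sum_vx_v(1-x_v)$ drops in expectation by
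$$\sum_v\frac{C_{uv}^2}{x_u(1-x_u)}.$$
If $x_u\in\{0,1\}$, row $u$ of $C$ is already zero. Averaging over $u$, the expected drop in one step is at least $\|C\|_{\rm F}^2/k$. The sum starts at most at $k$ and stays nonnegative. So after Step 2, $\mathbb E\|C\|_{\rm F}^2\le k^2/d$.

For light users, the Hermite expansion gives $|\operatorname{Cov}(h(G_u),h(G_v))|\le|r_{uv}|\operatorname{Var}h$. Therefore
$$\mathbb E(|S|-k)^2\le k+\operatorname{Var}h\cdot\mathbb E\sum_{u\ne v}\sqrt{x_ux_v}\,|C_{uv}|\le k^2\Big(\frac1d+\frac{\operatorname{Var}h}{\sqrt d}\Big).$$
Choose $d$ so that this is at most $(\eta\zeta k)^2$.

If $|S|>k$, submodularity shows that a random $k$-subset retains at least a fraction $k/|S|$ of $F(S)$ in expectation. In particular, $F(S)\le|S|\,\mathrm{OPT}/k$. So Step 4 loses at most
$$\mathrm{OPT}\cdot\mathbb E(|S|-k)_+/k\le\eta\zeta\,\mathrm{OPT}.$$
The sampling loss of Section 4 can also be made at most $\eta\zeta$. Taking $\eta$ with $(K+2)\eta<c^*-c$ completes the proof. $\square$

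## 7. CONCLUSIONS AND DISCUSSION

Any fixed amount of credit decay allows a ratio above $1-1/e$ in the CD model, although the greedy algorithm need not attain one. Under the UGC and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, Theorems 1 and 3 show that the best polynomial-time ratio for $\rho$-bounded instances is
$$1-\frac1e+(c^*+o(1))\sqrt{1-\rho}\qquad(\rho\to1).$$
Under the same assumptions, it follows that the ratio $1-1/e$ of [10] is optimal when no decay bound is imposed.

The sharp result is asymptotic. We have not computed $\rho_0$, and we do not determine the exact threshold at any single $\rho<1$. Algorithm 1 has a large exponent and is not intended for practice. The algorithm of Theorem 2 needs only sampling, one linear program and pipage rounding, and we have not evaluated it on real logs. Another open question is whether a combinatorial method, such as non-oblivious local search [8] or a variant of continuous greedy [6], can obtain a gain of order $\sqrt{1-\rho}$ at scale.
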